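\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}

\title{A short proof of Tillich's bound\\ for bit-flipping decoding of MDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Moderate Density Parity Check (MDPC) code of length $n$ whose parity-check matrix has column weight $v=\Theta(\sqrt n)$ and row weight $w=\Theta(\sqrt n)$, and a uniformly random error of weight $t=O(\sqrt n)$. Under an independence assumption on the first round of bit-flipping, Tillich bounded the probability that at least $t'$ errors are present after this round. His proof relies on asymptotics of Krawtchouk polynomials, on sharp large deviation estimates and on expansions of the Kullback--Leibler divergence. We give a short elementary proof that needs none of them. Under the same assumption, and for large $n$, it gives the slightly stronger bound
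$\bigl(K\frac{t}{t'}(1-e^{-4wt/n})^{v/2}\bigr)^{t'/2}$ for all $t'\ge1$, where $K$ is a constant. Still under this assumption, we recover the failure probability $e^{-\Omega(n\log\log n/\log n)}$ for two rounds of bit-flipping on suitable random MDPC codes.
\end{abstract}

\section{Introduction}

Cryptosystems based on codes are among the main candidates for resisting quantum computers. The oldest of them, due to McEliece \cite{McE78}, has large public keys, and quasi-cyclic Moderate Density Parity Check (MDPC) codes were proposed in \cite{MTSB13} to shorten them. Decryption then uses an iterative decoder which sometimes fails, and an attacker who observes enough failures can recover the secret key \cite{GJS16}. The failure probability must therefore be far too small to be measured, and one has to bound it instead. We work in the setting of Tillich \cite{Til18}.

\begin{definition}[MDPC code]
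A binary code of length $n$ has type $(v,w)$ if it is given by a parity-check matrix with $v$ ones in each column and $w$ ones in each row. It is an MDPC code when $w=O(\sqrt n)$. The supports of the rows are called checks.
\end{definition}

One \emph{round of bit-flipping}, also called majority-logic decoding, consists of two steps.
\begin{enumerate}
\item For every position $j$, compute its \emph{counter}, the number of unsatisfied checks containing $j$.
\item Flip simultaneously all positions whose counter exceeds $v/2$.
\end{enumerate}
The following notion lets us treat correct and erroneous positions together.

\begin{definition}[misleading check]
A check containing position $j$ misleads $j$ if it contains an odd number of errors outside $j$.
\end{definition}

The misleading checks of a correct position are its unsatisfied checks, so it becomes wrong exactly when more than $v/2$ checks mislead it. The misleading checks of an erroneous position are its satisfied checks, so it stays wrong exactly when at least $v/2$ checks mislead it.

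Let $v,w=\Theta(\sqrt n)$, draw an error of weight $t=O(\sqrt n)$ uniformly, and let $S$ be the number of errors after one round. The main theorem of \cite{Til18} (Theorem~1 there) says that, under an independence assumption recalled below as Assumption~\ref{ass},
\begin{equation}\label{eq:tillich}
\prob(S\ge t')\le \frac1{\sqrt{t'}}\exp\left(\frac{t'v}{4}\ln(1-\eps^2)+\frac{t'}8\ln n+O\bigl(t'\ln(t'/t)\bigr)\right),
\qquad \eps\eqdef e^{-2wt/n}.
\end{equation}
It extends a theorem of the BIKE submission \cite{ABB17}. The proof in \cite{Til18} writes the bias of a check as a Krawtchouk polynomial and evaluates it with an estimate from \cite{KL95}. It then applies a sharp asymptotic formula for binomial tails \cite{BGT11} four times, and evaluates the resulting Kullback--Leibler divergences in three regimes. We know of no other proof of \eqref{eq:tillich}. Later work has taken other directions, such as assumption-free bounds for one round on a given code \cite{SBBC19}, explicit codes with better worst-case performance \cite{BMNR21}, and accurate estimates for two rounds \cite{ABP24}.

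We prove, under the same hypotheses, that for large $n$ and all $t'\ge1$
\[
\prob(S\ge t')\le\left(K\,\frac{t}{t'}\,(1-\eps^2)^{v/2}\right)^{t'/2}
\]
for a constant $K$. This implies \eqref{eq:tillich} and replaces its term $\frac{t'}8\ln n$ by $O(t')$. Two observations make the proof short. First, there is no need to evaluate the bias of a check. The law of the number of errors in a check is bounded term by term by a multiple of a Poisson law, so the odd and even cases are bounded by a $\sinh$ and a $\cosh$. The product of these two bounds produces the factor $1-\eps^2$. Second, there is no need to estimate separate tails for the errors that are created and for those that survive. One application of Markov's inequality bounds the tail of their sum, using only upper bounds on their expectations.

The individual tools are classical. Poisson approximation and the comparison of a binomial tail with a geometric series can be found in \cite{Fel68}. Combining dependent groups of independent variables by convexity is Hoeffding's method \cite{Hoe63}, developed further by Janson \cite{Jan04}. Elementary arguments have also been used in nearby settings: \cite{LSW26} applies the Chernoff bound to a majority vote on the binary symmetric channel, and \cite{LWZR26} estimates parity biases by coupling with independent draws. Our contribution is to combine such tools into a proof of \eqref{eq:tillich} at its full precision. The proof is contained in Appendices~\ref{app:check}--\ref{app:thm} and quotes no result from these works. Section~\ref{sec:worst} is needed only for the application to two rounds.

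\section{Majority-logic decoding in the worst case}\label{sec:worst}

The results of this section are from \cite{Til18}. We include condensed versions of the arguments so that the application to two rounds is self-contained.

\subsection{Column intersections and guaranteed correction}

The \emph{maximum column intersection} of a parity-check matrix is the largest number of checks shared by two distinct positions.

\begin{proposition}\label{prop:worst}
If a matrix of type $(v,w)$ has maximum column intersection $s\ge1$, then one round of bit-flipping corrects every error of weight $t\le v/(2s)$.
\end{proposition}

\begin{proof}
A check that misleads $j$ contains an error outside $j$, and each such error lies in at most $s$ checks containing $j$. So $j$ is misled by at most $st\le v/2$ checks if it is correct, and by at most $s(t-1)<v/2$ checks if it is erroneous.
\end{proof}

\subsection{Column intersections in a random MDPC code}

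Suppose that $w$ divides $n$. In Gallager's model \cite{Gal63}, one draws $v$ independent uniform partitions of the positions into blocks of size $w$, and takes all the blocks as checks. This gives a matrix of type $(v,w)$ with $vn/w$ rows.

\begin{proposition}\label{prop:random}
Fix $\eta>0$ and let $v,w=O(\sqrt n)$. With probability $1-o(1)$, the maximum column intersection in Gallager's model is less than $(2+\eta)\frac{\ln n}{\ln\ln n}$.
\end{proposition}

\begin{proof}
Two given positions share a block of a given partition with probability $\frac{w-1}{n-1}\le\frac wn$. Put $s=\lceil(2+\eta)\frac{\ln n}{\ln\ln n}\rceil$. The probability that some pair shares at least $s$ checks is at most
\[
n^2\binom vs\left(\frac wn\right)^s\le n^2\left(\frac{evw}{ns}\right)^s\le n^{-\eta+o(1)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:construction}
Fix $R\in(0,1)$. For arbitrarily large $n$, one can construct in expected polynomial time a code of length $n$, rate at least $R$ and type $(v,w)$ with $v,w=\Theta(\sqrt n)$, for which one round corrects every error of weight at most
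$\tau\eqdef\frac{\sqrt n\ln\ln n}{6\ln n}$.
\end{corollary}

\begin{proof}
Let $c=\lceil1/(1-R)\rceil$, let $v$ be a large multiple of $c$, and put $n=v^2$ and $w=cv$. Gallager's model then has $n/c\le(1-R)n$ checks. Sample from it until the maximum column intersection, which is computable in polynomial time, is less than $3\ln n/\ln\ln n$. Each trial succeeds with probability $1-o(1)$ by Proposition~\ref{prop:random}, and Proposition~\ref{prop:worst} applies to the output.
\end{proof}

\section{Two rounds of bit-flipping}\label{sec:main}

We now bound the number of errors that the first round passes on to the second. Fix a code of type $(v,w)$ and add to a codeword a uniformly random error of weight $t\ge1$. A position is \emph{of class $0$} if it is initially correct and \emph{of class $1$} otherwise. For $b\in\{0,1\}$ we write
\begin{itemize}
\item $\pi_b$ for the probability that a given check containing $j$ misleads $j$, given that $j$ is of class $b$;
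\item $q_b$ for the probability that a position of class $b$ is wrong after the first round;
\item $S_b$ for the number of positions of class $b$ that are wrong after the first round.
\end{itemize}
Thus $S=S_0+S_1$. We also put
\[
\eps\eqdef e^{-2wt/n},\qquad Q\eqdef(1-\eps^2)^{v/2}.
\]
The first lemma concerns a single check and needs no independence assumption.

\begin{restatable}{lemma}{lemcheck}\label{lem:check}
Suppose that $w+t<n$, and let $a\eqdef e^{-(w-1)(t-1)/n}$ and $\mu\eqdef\frac{wt}{n-w-t}$. For $b\in\{0,1\}$,
\[
\pi_b\le(1-b/t)\,a\sinh\mu\qquad\text{and}\qquad 1-\pi_b\le a\cosh\mu .
\]
\end{restatable}

It is proved in Appendix~\ref{app:check}. To pass from one check to a whole round we use Assumption~1 of \cite{Til18}, which reads as follows in our notation.

\begin{assumption}\label{ass}
Let $p_0=\pi_0$ and $p_1=1-\pi_1$. For each $b\in\{0,1\}$, in the first round:
\begin{itemize}
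\item the counter of every position of class $b$ is binomial with parameters $v$ and $p_b$;
\item the events ``the $i$-th position of class $b$ is wrong after the round'' are independent as $i$ varies.
\end{itemize}
\end{assumption}

The first item says equivalently that the number of checks misleading a position of class $b$ is binomial with parameters $v$ and $\pi_b$. Nothing is assumed about the dependence between $S_0$ and $S_1$.

In the next two statements and their proofs, all constants and the meaning of ``large $n$'' depend only on the constants in $v,w=\Theta(\sqrt n)$ and $t=O(\sqrt n)$. In particular they do not depend on $t'$.

\begin{restatable}{lemma}{lembit}\label{lem:bit}
Let $v,w=\Theta(\sqrt n)$ and $1\le t=O(\sqrt n)$. Under Assumption~\ref{ass}, for $b\in\{0,1\}$,
\[
q_b=O\left((1-b/t)^{v/2}\,\frac{Q}{\sqrt v}\right).
\]
\end{restatable}

This lemma is proved in Appendix~\ref{app:bit}, and the main theorem is deduced from it in Appendix~\ref{app:thm}.

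\begin{restatable}{theorem}{thmain}\label{th:main}
Let $v,w=\Theta(\sqrt n)$ and $1\le t=O(\sqrt n)$. Under Assumption~\ref{ass}, there is a constant $K$ such that, for large $n$ and every real $t'\ge1$,
\[
\prob(S\ge t')\le\left(\frac{KtQ}{t'}\right)^{t'/2}
\le\frac1{\sqrt{t'}}\exp\left(\frac{t'v}4\ln(1-\eps^2)+\frac{t'}8\ln n-\frac{t'}2\ln\frac{t'}t\right).
\]
\end{restatable}

The second bound is \eqref{eq:tillich} with an explicit error term.

\begin{remark}
The condition $t=O(\sqrt n)$ is not repeated in the statement of \cite[Theorem~1]{Til18}, but it is a hypothesis of \cite[Lemma~2]{Til18}, on which that theorem rests. Some restriction on $t$ is unavoidable in this model, as Appendix~\ref{app:range} shows.
\end{remark}

The bound of \cite{Til18} for two rounds follows.

\begin{corollary}\label{cor:two}
For the codes of Corollary~\ref{cor:construction} and a uniform error of weight $t=O(\sqrt n)$, Assumption~\ref{ass} implies that two rounds of bit-flipping fail with probability $e^{-\Omega(n\ln\ln n/\ln n)}$.
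\end{corollary}

\begin{proof}
The second round can fail only if $S>\tau$. Since $\eps$ is bounded away from $0$, we have $KtQ=e^{-\Omega(\sqrt n)}$. Theorem~\ref{th:main} with $t'=\tau$ then gives $\prob(S\ge\tau)\le e^{-\Omega(\tau\sqrt n)}$.
\end{proof}

In the same way, for $t=\Theta(\sqrt n)$ and fixed $\alpha>0$, Theorem~\ref{th:main} gives $\prob(S\ge\alpha t)\le e^{-\Omega(n)}$. This is the estimate which \cite{ABB17} combines with a second assumption to treat an unbounded number of rounds.

\section{Concluding remarks}

The bound \eqref{eq:tillich} needs only a Poisson upper bound, a geometric series and Markov's inequality. Convexity enters because Assumption~\ref{ass} allows $S_0$ and $S_1$ to be dependent. If all $n$ decisions were assumed independent, a union bound would give $\prob(S\ge t')\le\binom n{t'}\max(q_0,q_1)^{t'}$ for integer $t'$, and the leading term of the exponent would double.

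We have not tried to justify Assumption~\ref{ass}. For an actual code, the failure probability is either zero or at least $\binom nt^{-1}\ge e^{-t\ln n}$. Corollary~\ref{cor:two}, like its counterpart in \cite{Til18}, should therefore be read as a statement about the model.

\appendix

\section{Proof of Lemma \ref{lem:check}}\label{app:check}

\lemcheck*

\begin{proof}
Given that $j$ is of class $b$, the $m=t-b$ errors outside $j$ form a uniform subset of the other $n-1$ positions. The number $X$ of them that lie in the check satisfies
$\prob(X=k)=\binom{w-1}k\binom{n-w}{m-k}\big/\binom{n-1}m$. Hence
\[
\prob(X=0)=\prod_{i=0}^{m-1}\left(1-\frac{w-1}{n-1-i}\right)\le e^{-(w-1)m/n}\le a,
\]
and for $1\le k\le m$,
\[
\frac{\prob(X=k)}{\prob(X=0)}=\binom{w-1}k\prod_{i=0}^{k-1}\frac{m-i}{n-w-m+1+i}
\le\frac1{k!}\left(\frac{wm}{n-w-t}\right)^k\le(1-b/t)\frac{\mu^k}{k!}.
\]
Summing over odd $k$ bounds $\pi_b$, and summing over even $k\ge0$ bounds $1-\pi_b$.
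\end{proof}

\section{Proof of Lemma \ref{lem:bit}}\label{app:bit}

\lembit*

\begin{proof}
A position that is wrong after the round was misled by at least $v/2$ checks. We use Assumption~\ref{ass}, Lemma~\ref{lem:check} and the standard inequality\footnote{With $\ell=\lceil v/2\rceil$ we have $2^{-v}\max_k\binom vk=\prod_{i=1}^{\ell}\frac{2i-1}{2i}$, whose square is at most $\prod_{i=1}^{\ell}\frac{2i-1}{2i+1}=\frac1{2\ell+1}$.} $\binom vk\le2^v/\sqrt v$ to get
\begin{equation}\label{eq:geometric}
q_b\le\sum_{k\ge v/2}\binom vk\pi_b^k(1-\pi_b)^{v-k}
\le\frac{(1-b/t)^{v/2}}{\sqrt v}\,\bigl(4a^2\sinh\mu\cosh\mu\bigr)^{v/2}\sum_{k\ge v/2}(\tanh\mu)^{k-v/2}.
\end{equation}
Since $\mu=O(1)$, the geometric series is $O(1)$.

Put $\lambda=wt/n=O(1)$, so that $\eps^2=e^{-4\lambda}$. We have $a=e^{-\lambda+O(1/\sqrt n)}$ and $\mu=\kappa\lambda$, where $1\le\kappa=\frac n{n-w-t}=1+O(1/\sqrt n)$. The function $x\mapsto1-e^{-x}$ is concave and vanishes at $0$, so $1-e^{-4\kappa\lambda}\le\kappa(1-e^{-4\lambda})$. Therefore
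\[
4a^2\sinh\mu\cosh\mu=(ae^\mu)^2(1-e^{-4\mu})\le(ae^\mu)^2\kappa\,(1-\eps^2)=e^{O(1/\sqrt n)}(1-\eps^2).
\]
As $v=O(\sqrt n)$, the $(v/2)$-th power of this quantity is $O(Q)$. Substituting in \eqref{eq:geometric} proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:thm}

\thmain*

\begin{proof}
We have $(1-1/t)^{v/2}\le e^{-v/(2t)}\le2t/v$. Lemma~\ref{lem:bit} therefore gives a constant $C$ such that
\[
\E S_0=(n-t)q_0\le M_0\eqdef Cn^{3/4}Q,\qquad
\E S_1=tq_1\le M_1\eqdef Ct^2n^{-3/4}Q.
\]
Let $L_b\eqdef\ln(t'/M_b)$. Since $\eps$ is bounded away from $0$, we have $Q\le e^{-v\eps^2/2}=e^{-\Omega(\sqrt n)}$. So $L_0$ and $L_1$ are positive and $\Omega(\sqrt n)$, uniformly in $t'\ge1$, whereas $|L_1-L_0|=|\ln(n^{3/2}/t^2)|\le2\ln n$. Hence, for large $n$,
\begin{equation}\label{eq:h}
h\eqdef\frac{L_0L_1}{L_0+L_1}=\frac{L_0+L_1}4-\frac{(L_1-L_0)^2}{4(L_0+L_1)}
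\ge\frac{L_0+L_1}4-1=\frac12\ln\frac{t'}{CtQ}-1.
\end{equation}

By Assumption~\ref{ass}, $S_b$ is a sum of independent indicators of mean $q_b$. Each of them contributes a factor $1+q_b(e^{L_b}-1)\le\exp(q_be^{L_b})$ to $\E e^{L_bS_b}$, so
\[
\E e^{L_bS_b}\le\exp\bigl(M_be^{L_b}\bigr)=e^{t'}.
\]
The weights $h/L_0$ and $h/L_1$ add up to $1$. Convexity of the exponential thus gives, whatever the joint law of $S_0$ and $S_1$,
\[
\E e^{hS}\le\frac h{L_0}\,\E e^{L_0S_0}+\frac h{L_1}\,\E e^{L_1S_1}\le e^{t'}.
\]
By Markov's inequality and \eqref{eq:h},
\[
\prob(S\ge t')\le e^{(1-h)t'}\le\left(\frac{e^4CtQ}{t'}\right)^{t'/2}.
\]
This is the first bound, with $K=e^4C$. The second follows from the definition of $Q$, because $K^{t'/2}\le n^{t'/8}e^{-t'/2}\le n^{t'/8}/\sqrt{t'}$ as soon as $n^{1/4}\ge eK$.
\end{proof}

\section{The need for a restriction on $t$}\label{app:range}

This appendix is not used in the proofs above. It shows that random variables with the laws prescribed by Assumption~\ref{ass} violate \eqref{eq:tillich} for some $t$ of order $\sqrt n\ln n$.

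Let $v,w=\Theta(\sqrt n)$ and choose $t$ with $v\eps^2=(\frac34+o(1))\ln n$, so that $t=\Theta(\sqrt n\ln n)$. For $t'=t$, the right-hand side of \eqref{eq:tillich} is at most $n^{-(1/16+o(1))t}$ and tends to $0$.

On the other hand, Lemma~\ref{lem:check} gives $1-\pi_0\le\frac12ae^\mu(1+\eps)$, and $\ln(ae^\mu)=O((\ln n)^2/\sqrt n)=o(\eps)$. So $\pi_0\ge p$ for some $p=\frac12-(1+o(1))\frac\eps2$. Consider the integers $k$ with $v/2<k\le v/2+1/\eps$. Since $1/\eps=o(\sqrt v)$, they satisfy $\binom vk=\Omega(2^v/\sqrt v)$. They also satisfy $(p/(1-p))^{k-v/2}=\Omega(1)$. A binomial upper tail increases with the success probability, so summing over these $k$ gives
\[
q_0=\Omega\left(\frac{(4p(1-p))^{v/2}}{\eps\sqrt v}\right),\qquad\text{that is,}\qquad q_0\ge n^{-3/8-o(1)}.
\]
Thus $S_0$ is binomial with mean at least $n^{5/8-o(1)}$, and Chebyshev's inequality gives $\prob(S\ge t)\to1$.

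\end{document}
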